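\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\B{\mathcal{B}}
\newcommand\Grid{\mathcal{G}}
\newcommand\loss{\mathbb{L}}
\newcommand\eps{\varepsilon}
\newcommand\hj{\hat{\jmath}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Oracle Selection of Regularization Parameters in Banach Spaces\\ for Linear-functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in every Banach space with a predual, the regularization parameter can be selected from the data almost as well as by an oracle who knows the exact solution. The inputs are $N$ arbitrary deterministic linear functionals, the outputs carry Gaussian noise of an unknown level $\sigma$, and the loss is smooth and strongly convex. If the smallest error at the inputs along the regularization path is $o(\sigma\sqrt N)$, then the selected solution has at most $1+\eps+o(1)$ times that error, plus $O(\sigma\sqrt{\eps^{-1}\log N})$. The proof uses a dilation that moves any Lipschitz estimator to a higher noise level at almost no cost. For known $\sigma$, it gives a dimension-free oracle inequality for selection among arbitrary Lipschitz estimators, without splitting the sample. For the square loss, we also obtain weak* convergence to the exact solution under noise that does not vanish. Two lower bounds separate Banach spaces from Hilbert spaces. The logarithm is necessary already in $\ell_1$. For the trace norm, no estimator attains the leading constant $1$ with a polylogarithmic remainder in squared error.
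\end{abstract}

\section{Introduction}

Regularized learning replaces an unknown exact solution $f^0$ by a minimizer $f^\lambda$ of an empirical risk plus $\lambda$ times a function of a norm, as in Optimization \eqref{eq:RL}. The quality of the result depends on finding a good point of the path $\lambda\mapsto f^\lambda$. The best point is determined by $f^0$, so only an oracle knows it. The purpose of this article is to find from the data a point that is almost as good, and to determine what the search costs.

Ye \cite{Ye} developed regularized learning for linear-functional data in any Banach space with a predual, extending the theory of reproducing kernel Banach spaces (RKBS) in \cite{XuYe}. In that theory the inputs need not be independent samples, so the usual justification of cross-validation is unavailable. Its convergence theorems provide either a subnet of parameters, or a sequence chosen from the rate at which the noise vanishes. The adaptive choice of $\lambda$ is left as an open problem in \cite[Remark 6.2]{Ye}.

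For the square loss in a Hilbert space the problem is well understood, because $f^\lambda$ is linear in the outputs. Li \cite{Li} proved the asymptotic optimality of Mallows' criterion and of generalized cross-validation. Kneip \cite{Kneip} obtained an oracle inequality whose remainder does not depend on the number $N$ of data. Bellec and Yang \cite{BellecYang} combined the solutions on the path at an additive cost $O(\sigma^2)$ in squared error. General affine estimators are treated in \cite{Bellec,DalalyanSalmon}.

In a Banach space, $f^\lambda$ is nonlinear in the outputs, and much less is known. Bellec and Zhang \cite{BellecZhang} analyzed selection among Lipschitz estimators by Stein's unbiased risk estimate. Their remainder can be of order $\sigma N^{1/4}$, and this order cannot be improved for that criterion. The method of \cite{BGH} accepts arbitrary estimators, but its bound requires them to be close to prescribed linear spaces of small dimension. One can also add and subtract artificial noise to obtain two independent copies of the outputs \cite{Nemirovski,OLT}. This evaluates an estimator at a higher noise level, where its error may be far larger.

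We remove this last obstacle. Section \ref{sec:adapt} associates with every Lipschitz estimator a \emph{dilation}, whose error at the higher noise level reproduces the error of the estimator at the original level, for all signals at once. Theorems \ref{thm:known} and \ref{thm:unknown} are the resulting oracle inequalities for known and unknown $\sigma$. Theorem \ref{thm:path} applies them to every Banach space and every family of inputs, and Theorem \ref{thm:conv} adds weak* convergence. Together they answer the open problem for the square loss and Gaussian noise. Theorems \ref{thm:log} and \ref{thm:trace} show that the two differences from the Hilbert theory, a logarithm and a factor $1+\eps$, are both unavoidable. Example \ref{ex:sure} shows that Stein's criterion loses a power of $N$ on an actual regularization path. All proofs are collected in Section \ref{sec:proofs}.

\begin{remark}
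Several ingredients are borrowed. The two copies of the outputs come from \cite{Nemirovski,OLT}, and the estimate of $\sigma$ adapts a criterion of Rice \cite{Rice}. For a proximal map, the dilation reduces to the classical resolvent identity, and the joint scaling of $\lambda$ and $\sigma$ appears in \cite{OymakHassibi}. The second-moment calculation for Theorem \ref{thm:trace} is of the kind used in \cite{PWBM}.
\end{remark}

\section{Notations and Preliminaries}

All spaces are real. We write $|\cdot|$ for the Euclidean norm, $v\cdot w$ for the dot product, and $\NN_M:=\{1,\ldots,M\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Banach Spaces and Noisy Linear-functional Data}

Let $\B$ be a Banach space with a predual $\B_*$, and denote their norms by $\norm{\cdot}$ and $\norm{\cdot}_*$. The inputs are deterministic elements $\xi_1^*,\ldots,\xi_N^*\in\B_*$, and
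\[
Af:=\big(\langle f,\xi_1^*\rangle,\ldots,\langle f,\xi_N^*\rangle\big),\quad\text{for }f\in\B.
\]
The outputs are
\begin{equation}\label{eq:model}
y=\theta+\sigma g,
\end{equation}
where $\sigma>0$ and $g$ is a standard Gaussian vector in $\RR^N$. If there is an exact solution $f^0\in\B$, then $\theta=Af^0$. The oracle theorems hold for every $\theta\in\RR^N$. The selection rule uses one more standard Gaussian vector $z$, which the learner generates independently of $g$.

\subsection{Gaussian Inequalities}

We use two standard inequalities \cite{BLM}. If $\varphi:\RR^N\to\RR$ is $b$-Lipschitz and $x>0$, then
\begin{equation}\label{eq:G1}
\PP\big(|\varphi(g)-\EE\varphi(g)|>bx\big)\le2e^{-x^2/2}.
\end{equation}
If $0<x\le\sqrt N$, then with probability at least $1-6e^{-x^2}$,
\begin{equation}\label{eq:G2}
\big||g|^2-N\big|\le4x\sqrt N,\qquad|g\cdot z|\le4x\sqrt N.
\end{equation}
The second bound follows from the first, applied to $(g\pm z)/\sqrt2$.

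\section{Adaptive Regularized Learning in Banach Spaces}\label{sec:adapt}

\subsection{Regularized Learning as a Lipschitz Map}

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex, continuous, and strictly increasing. Let $\loss:\RR^N\times\RR^N\to[0,\infty)$ be a multi-loss function, which may depend on the inputs. For $\lambda>0$, the approximate solution $f^\lambda$ is any minimizer of
\begin{equation}\label{eq:RL}
\inf_{f\in\B}\ \loss(y,Af)+\lambda\Phi(\norm f).
\end{equation}
We do not divide the loss by $N$, which only rescales $\lambda$. We write $\nabla\loss$ for the gradient in the second variable, and we assume for some $K\ge1$ that
\begin{itemize}
\item[(L)] $w\mapsto\loss(y,w)-|w|^2/2$ is convex and differentiable, $\nabla\loss(y,y)=0$, and $y\mapsto\nabla\loss(y,w)$ is $K$-Lipschitz for every $w$.
\end{itemize}
The square loss $|y-w|^2/2$ satisfies Condition (L) with $K=1$. After normalization, weighted and asymmetric square losses satisfy it with $K$ equal to the ratio of the extreme weights. A minimizer exists by weak* compactness \cite[Lemma 4.1]{Ye}. We define the fitted vector and its error by
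\[
F_\lambda(y):=Af^\lambda,\qquad\rho(\lambda):=|F_\lambda(y)-\theta|.
\]

\begin{proposition}\label{pro:lip}
Suppose that Condition (L) holds.
\begin{itemize}
\item[(a)] Neither $Af^\lambda$ nor $\norm{f^\lambda}$ depends on the choice of the minimizer, and $\norm{f^\lambda}$ is nonincreasing in $\lambda$.
\item[(b)] For all $y,y'\in\RR^N$ and $\lambda,\mu>0$,
\[
|F_\mu(y')-F_\lambda(y)|\le K|y'-y|+K|\mu/\lambda-1|\,|y-F_\lambda(y)|.
\]
\end{itemize}
\end{proposition}

Thus, each $F_\lambda$ is $K$-Lipschitz, whatever the space and the inputs are. The path is resolved by the grid
\[
\Grid:=\big\{(1+1/N)^i:i\in\mathbb Z,\ |i|\le3N^2\big\},
\]
which has at most $7N^2$ points and extends beyond both ends of $[e^{-3N/2},e^{3N/2}]$.

\subsection{Dilations and the Selection Rule}

Now let $F_1,\ldots,F_M:\RR^N\to\RR^N$ be \emph{any} $K$-Lipschitz maps, where $K\ge1$. We put
\[
\rho_j:=|F_j(y)-\theta|,\qquad\rho_\Lambda:=\min_{j\in\Lambda}\rho_j,\quad\text{for }\emptyset\ne\Lambda\subseteq\NN_M.
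\]
For an accuracy $\eps\in(0,1]$, let
\[
t:=1+\frac{\eps}{4K},\qquad\kappa:=\sqrt{t^2-1},\qquad q:=K(1-1/t).
\]
Then
\begin{equation}\label{eq:par}
q\le\frac\eps4,\qquad\frac{\eps}{2K}\le\kappa^2\le\frac\eps K.
\end{equation}
The \em{dilation} \em $F^t$ of a $K$-Lipschitz map $F$ sends $y'\in\RR^N$ to the unique solution $w$ of
\begin{equation}\label{eq:dil}
w=F\Big(w+\frac{y'-w}{t}\Big).
\end{equation}
The right side is a contraction in $w$ with ratio $q\le1/4$, so $F^t$ is computed by repeated calls to $F$. The idea is as follows. Noise of level $t\sigma$ could be reduced to level $\sigma$ by shrinking the outputs toward $\theta$. Since $\theta$ is unknown, Equation \eqref{eq:dil} shrinks them toward the fitted vector. For the square loss, the optimality condition shows that $F_\lambda^t=F_{t\lambda}$.

Given a value $s>0$ for the noise level and a nonempty set $\Lambda\subseteq\NN_M$, the selection rule is
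\begin{equation}\label{eq:rule}
y^+:=y+\kappa sz,\qquad y^-:=y-\frac s\kappa z,\qquad
\hj\in\operatorname*{argmin}_{j\in\Lambda}\big|y^--F_j^t(y^+)\big|.
\end{equation}
The final estimator is $F_{\hj}(y)$, which is evaluated at the \emph{original} outputs. For the family $(F_\lambda)_{\lambda\in\Grid}$, we write $\hat\lambda$ for the selected parameter.

\subsection{Estimation of Noise Levels}

Let $t_1,\kappa_1$ be the values of $t,\kappa$ for $\eps=1$. For $s>0$ with $s^2\in\Grid$, and for $j\in\NN_M$, let
\[
w:=F_j^{t_1}(y+\kappa_1sz),\qquad D:=\frac{z\cdot(w-y)}{\kappa_1s},\qquad T:=\frac{|y-w|^2}{N-2D}.
\]
Here, $D$ estimates the degrees of freedom of $w$. We call the pair $(s,j)$ \emph{admissible} if $D\le N/4$ and $T\le2s^2$. We define $\hat\sigma^2$ as the least value of $T$ over the admissible pairs, rounded up to a point of $\Grid$. If this is impossible, then we set $\hat\sigma:=1$.

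\section{Theorems of Adaptive Regularized Learning}

Throughout this section, $\eps\in(0,1]$ and $\delta\in(0,1/2]$. The rule does not depend on $\delta$.

\subsection{Oracle Theorems}

\begin{theorem}\label{thm:known}
Let $F_1,\ldots,F_M$ be $K$-Lipschitz, and apply Rule \eqref{eq:rule} with $s=\sigma$. For every $\theta\in\RR^N$, with probability at least $1-\delta$, all nonempty $\Lambda\subseteq\NN_M$ satisfy
\[
\rho_{\hj}\le(1+\eps)\rho_\Lambda+CK\sigma\sqrt{\frac{\log(M/\delta)}{\eps}}.
\]
\end{theorem}

\begin{theorem}\label{thm:unknown}
Let $F_1,\ldots,F_M$ be $K$-Lipschitz, and apply Rule \eqref{eq:rule} with $s=\hat\sigma$. Suppose that $\sigma^2\in[e^{-N},e^N]$ and $K^2\log(NM/\delta)\le cN$. For every $\theta\in\RR^N$, with probability at least $1-\delta$, all nonempty $\Lambda\subseteq\NN_M$ with $\rho_\Lambda\le c\sigma\sqrt N$ satisfy
\[
\rho_{\hj}\le\Big(1+\eps+\frac{C\rho_\Lambda}{\sigma\sqrt N}\Big)\rho_\Lambda+CK\sigma\sqrt{\frac{\log(NM/\delta)}{\eps}}.
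\]
\end{theorem}

Both conclusions hold for all $\Lambda$ simultaneously, so $\Lambda$ may depend on the data. The next theorem is the main result for regularized learning.

\begin{theorem}\label{thm:path}
Let $\B$ be any Banach space with a predual, let the inputs be arbitrary, and suppose that Condition (L) holds. Suppose that $\sigma^2\in[e^{-N},e^N]$ and $K^2\log(N/\delta)\le cN$. Select $\hat\lambda$ from $\Grid$ by Rule \eqref{eq:rule} with $s=\hat\sigma$, and let
\[
\rho_*:=\min_{e^{-N}\le\lambda\le e^N}\rho(\lambda).
\]
For every $\theta\in\RR^N$, with probability at least $1-\delta$, the inequality $\rho_*\le c\sigma\sqrt N$ implies that
\begin{equation}\label{eq:main}
\big|Af^{\hat\lambda}-\theta\big|\le\Big(1+\eps+\frac{C\rho_*}{\sigma\sqrt N}\Big)\rho_*+CK\sigma\sqrt{\frac{\log(N/\delta)}{\eps}}.
\end{equation}
\end{theorem}

\begin{remark}\label{rm:oracle}
The oracle that defines $\rho_*$ knows both $\theta$ and the realized noise. No reflexivity, sparsity, source condition, or condition on the design is needed. If $K$ is fixed and $\log N\ll\rho_*^2/\sigma^2\ll N$ in probability, then $\rho(\hat\lambda)/\rho_*\to1$ in probability, provided that $\eps\to0$ slowly enough.

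The condition $\rho_*=o(\sigma\sqrt N)$ only says that some parameter is consistent in mean square at the inputs. A condition of this kind is natural when $\sigma$ is unknown, because pure noise cannot be distinguished from a Gaussian signal with little noise.

For known $\sigma$, integrating the tail bound of Theorem \ref{thm:known} gives
\begin{equation}\label{eq:exp}
\EE\rho_{\hj}^2\le(1+\eps)^3\min_{j\in\NN_M}\EE\rho_j^2+CK^2\sigma^2\eps^{-2}\log(2M),\quad\text{for }\Lambda=\NN_M.
\end{equation}
\end{remark}

\subsection{Convergence Theorem}

We now consider a sequence of data sets, as in \cite{Ye}. At step $n$, there are $N_n\ge n$ inputs $\xi_{nk}^*$ with the operator $A_n$, and $y_n=A_nf^0+\sigma g_n$. The element $f^0\in\B$ and the level $\sigma>0$ are fixed and unknown. Each $g_n$ is standard Gaussian, and the dependence between the steps is arbitrary. We assume that
\begin{itemize}
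\item[(I)] $\liminf_{n}|A_nf|^2/N_n>0$ for every $f\in\B\setminus\{0\}$,
\item[(II)] the set of all inputs is relatively compact in $\B_*$.
\end{itemize}
Condition (I) holds when the normalized empirical square risks converge pointwise to an expected risk with the unique minimizer $f^0$. Condition (II) is the condition on the inputs in \cite{Ye}.

We add the index $n$ to the objects of Section \ref{sec:adapt}. Let
\[
\gamma_n:=\frac1{N_n}\EE\Big\lVert\sum_{k=1}^{N_n}z_k\xi_{nk}^*\Big\rVert_*+\sqrt{\frac{\log N_n}{N_n}},
\]
which depends only on the inputs. For large $n$, let $\mu_n$ be $N_n\sqrt{\gamma_n}$ rounded up to a point of $\Grid_n$, and let
\[
\Lambda_n:=\big\{\lambda\in\Grid_n:\norm{f_n^\lambda}\le\norm{f_n^{\mu_n}}+1\big\}.
\]

\begin{theorem}\label{thm:conv}
Suppose that Conditions (I) and (II) hold. For the square loss, select $\hat\lambda_n$ from $\Lambda_n$ by Rule \eqref{eq:rule} with $s=\hat\sigma_n$. Then the following hold almost surely.
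\begin{itemize}
\item[(i)] The sequence $\big(f_n^{\hat\lambda_n}\big)$ is bounded and converges weakly* to $f^0$.
\item[(ii)] For every sequence $\lambda_n\in[e^{-N_n},e^{N_n}]$ with $\limsup_n\norm{f_n^{\lambda_n}}\le\norm{f^0}$, and for all large $n$,
\[
\rho_n(\hat\lambda_n)\le(1+2\eps)\rho_n(\lambda_n)+C\sigma\sqrt{\eps^{-1}\log N_n}.
\]
\end{itemize}
\end{theorem}

The competing sequences in (ii) may depend on $f^0$ and on the noise. They include all sequences in the stated range whose solutions converge together with their norms, which is the mode of convergence studied in \cite{Ye}.

\subsection{Optimality Theorems}

In this subsection, the loss is the square loss, $\Phi(r)=r$, and $\sigma=1$ is known. An \emph{estimator} $\tilde\theta$ is any measurable, possibly randomized, function of $y$. It need not lie on the regularization path.

\begin{theorem}\label{thm:log}
For every large $N$, there are a finite-dimensional space $\B=\ell_1$, a family of $N$ inputs, and exact solutions $f_1^0,\ldots,f_m^0$ of norm at most $8$, with the following properties.
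\begin{itemize}
\item[(i)] For each $k$, there is $\lambda_k\in[1,N]$ such that $\EE\rho(\lambda_k)^2\le C$ when $\theta=Af_k^0$.
\item[(ii)] For every estimator, there is $k$ such that $\PP\big(|\tilde\theta-\theta|\ge c\sqrt{\log N}\big)\ge1/2$ when $\theta=Af_k^0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:trace}
Let $\B$ be the space of symmetric $d\times d$ matrices with the trace norm. Let the inputs be the $N=d(d+1)/2$ coordinates in an orthonormal basis for the Frobenius product. If $d$ is large, then every estimator satisfies
\[
\sup_{\theta\in\RR^N}\Big\{\EE|\tilde\theta-\theta|^2-\big(1+cN^{-3/8}\big)\inf_{\lambda>0}\EE\rho(\lambda)^2\Big\}\ge cN^{1/16}.
\]
\end{theorem}

\begin{remark}
By Theorem \ref{thm:log}, the order $\sqrt{\log N}$ in Equation \eqref{eq:main} is optimal, even if any constant factor is allowed in front of $\rho_*$. By Theorem \ref{thm:trace}, the remainder in Equation \eqref{eq:exp} must grow like a power of $1/\eps$. Hence, neither the dimension-free remainder of \cite{Kneip} nor the cost-free tuning of \cite{BellecYang} extends to Banach spaces.
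\end{remark}

\section{Proofs of Theorems}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{pro:lip}]
Let $f$ and $f'$ be minimizers for $(y,\lambda)$ and $(y',\mu)$, and put $w:=Af$ and $w':=Af'$. We differentiate the loss along the segment from $f$ to $f'$ and use the convexity of $\Phi(\norm\cdot)$. This gives
\[
\nabla\loss(y,w)\cdot(w'-w)+\lambda\big(\Phi(\norm{f'})-\Phi(\norm f)\big)\ge0.
\]
We multiply by $\mu/\lambda$ and add the corresponding inequality for $f'$. By strong convexity,
\[
|w'-w|^2\le\big(\nabla\loss(y',w')-\nabla\loss(y',w)\big)\cdot(w'-w)
\le\Big(\frac\mu\lambda\nabla\loss(y,w)-\nabla\loss(y',w)\Big)\cdot(w'-w).
\]
Since $|\nabla\loss(y,w)|=|\nabla\loss(y,w)-\nabla\loss(w,w)|\le K|y-w|$, we obtain (b). For $y'=y$ and $\mu=\lambda$, this gives $w'=w$, and hence $\Phi(\norm{f'})=\Phi(\norm f)$. For $y'=y$, adding the two minimality inequalities gives $(\mu-\lambda)\big(\Phi(\norm f)-\Phi(\norm{f'})\big)\ge0$. This proves (a).
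\end{proof}

\subsection{Proofs of Oracle Theorems}

We first fix a \emph{deterministic} $s>0$. Let $a:=\kappa s$ and
\[
\tau:=\sqrt{\sigma^2+a^2},\qquad G:=\frac{\sigma g+az}{\tau},\qquad
\eta:=\sigma g-\frac{\sigma^2}{a}z,\qquad\nu:=\frac{\sigma\tau}{a}.
\]
The vectors $G$ and $\eta/\nu$ are standard Gaussian. They are jointly Gaussian and uncorrelated, hence independent. Moreover,
\begin{equation}\label{eq:z}
y^+=\theta+\tau G,\qquad\frac za=\frac{\tau G-\eta}{\tau^2}.
\end{equation}
Let $v_j:=F_j^t(y^+)-\theta$, which is a function of $G$. For $x\ge1$, let $E(s,x)$ be the event that $|G|\le\sqrt N+x$ and that, for all $j\in\NN_M$,
\[
|\eta\cdot v_j|\le\nu x|v_j|,\qquad\big|\,|F_j(\theta+\sigma G)-\theta|-\rho_j\big|\le2K\sigma x.
\]
For the bound on $\eta\cdot v_j$, we apply Equation \eqref{eq:G1} conditionally on $G$. The two errors in the last bound are the same $K\sigma$-Lipschitz function of $G$ and of $g$, so they concentrate around the same mean. Therefore,
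\begin{equation}\label{eq:E}
\PP\big(E(s,x)\big)\ge1-8Me^{-x^2/2}.
\end{equation}

\begin{lemma}\label{lm:dil}
Let $\beta:=(\sqrt N+x)|s^2-\sigma^2|/\sigma$. On $E(s,x)$, we have
\[
\big||v_j|-\rho_j\big|\le q|v_j|+2K\sigma x+\beta,\quad\text{for all }j\in\NN_M.
\]
\end{lemma}
\begin{proof}
Equation \eqref{eq:dil} at $y'=\theta+\tau G$ reads
\[
\theta+v_j=F_j\Big(\theta+\frac\tau tG+\Big(1-\frac1t\Big)v_j\Big).
\]
Thus,
\[
|\theta+v_j-F_j(\theta+\sigma G)|\le q|v_j|+K|\tau/t-\sigma|\,|G|.
\]
Since $t^2=1+\kappa^2$, we have $(\tau/t)^2-\sigma^2=\kappa^2(s^2-\sigma^2)/t^2$. As $K\kappa^2\le1$, it follows that $K|\tau/t-\sigma|\le|s^2-\sigma^2|/\sigma$. The definition of $E(s,x)$ completes the proof.
\end{proof}

\begin{lemma}\label{lm:plug}
Suppose that $\sigma^2/2\le s^2\le2\sigma^2$. On $E(s,x)$, all nonempty $\Lambda\subseteq\NN_M$ satisfy
\[
\rho_{\hj}\le(1+\eps)\rho_\Lambda+\frac{CK\sigma x}{\sqrt\eps}+\frac{C\sqrt N\,|s^2-\sigma^2|}{\sigma}.
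\]
\end{lemma}
\begin{proof}
By Equation \eqref{eq:z},
\[
y^--\theta=\eta-(s^2-\sigma^2)\frac za=\Big(1+\frac{s^2-\sigma^2}{\tau^2}\Big)\eta-\frac{s^2-\sigma^2}{\tau}G.
\]
The coefficient of $\eta$ lies in $[0,2]$. Hence, $|(y^--\theta)\cdot v_j|\le\Delta|v_j|$ for all $j$, where $\Delta:=2\nu x+\beta$. For $i\in\Lambda$, the minimality of $\hj$ gives
\[
|v_{\hj}|^2-|v_i|^2\le2(y^--\theta)\cdot(v_{\hj}-v_i)\le2\Delta\big(|v_{\hj}|+|v_i|\big),
\]
and so $|v_{\hj}|\le|v_i|+2\Delta$. Put $b:=2K\sigma x+\beta$. We apply Lemma \ref{lm:dil} to $\hj$ and to $i$, and we use $q\le\eps/4$:
\[
\rho_{\hj}\le(1+q)|v_{\hj}|+b\le\frac{1+q}{1-q}(\rho_i+b)+2(1+q)\Delta+b\le(1+\eps)\rho_i+3b+3\Delta.
\]
By Equation \eqref{eq:par}, $a^2\ge\eps\sigma^2/(4K)$, and so $\nu\le3\sigma\sqrt{K/\eps}$. Finally, $\beta\le\sqrt N|s^2-\sigma^2|/\sigma+\sigma x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
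Take $s=\sigma$ and $x=\sqrt{2\log(8M/\delta)}$ in Equation \eqref{eq:E} and Lemma \ref{lm:plug}.
\end{proof}

For unknown $\sigma$, we take $x:=\sqrt{2\log(200N^2M/\delta)}$. Under the hypothesis of Theorem \ref{thm:unknown}, $Kx/\sqrt N$ is as small as we wish when $c$ is small. In particular, $N$ is large.

\begin{lemma}\label{lm:var}
Under the hypotheses of Theorem \ref{thm:unknown}, the following holds with probability at least $1-\delta/2$. If $\rho:=\min_j\rho_j\le c\sigma\sqrt N$, then
\[
|\hat\sigma^2-\sigma^2|\le C\Big(\frac{\rho^2}{N}+\frac{K\sigma^2x}{\sqrt N}\Big)\le\frac{\sigma^2}2.
\]
\end{lemma}
\begin{proof}
We use the preceding notation with $\eps=1$, so that $a=\kappa_1s$ and $w=\theta+v_j$. Expanding $y-w=\sigma g-v_j$ gives
\begin{equation}\label{eq:rice}
|y-w|^2-\sigma^2(N-2D)=|v_j|^2-2\eta\cdot v_j+\Xi,
\end{equation}
where $\Xi:=\sigma^2(|g|^2-N)-2\sigma^3(g\cdot z)/a$.

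\emph{Step 1.} Fix $s\ge\sigma/2$. Then $\sigma/a\le3\sqrt K$ and $\nu\le3\sigma\sqrt K$. The event $E(s,x)$ and Equation \eqref{eq:G2} both hold with probability at least $1-14Me^{-x^2/2}$. In that case,
\[
|\Xi|\le C\sigma^2x\sqrt{KN},\qquad|v_j|^2-2\eta\cdot v_j\ge-\nu^2x^2\ge-9K\sigma^2x^2.
\]
If $D\le N/4$, then $N-2D\ge N/2$. Thus, for every such $j$, Equation \eqref{eq:rice} gives
\begin{equation}\label{eq:Tlow}
T\ge\sigma^2-CK\sigma^2x/\sqrt N\ge3\sigma^2/4.
\end{equation}
This argument is valid for every mean $\theta$ and every $\sigma>0$.

\emph{Step 2.} Fix $s<\sigma/2$. We represent the noise as $\sigma g=2sg'+\sqrt{\sigma^2-4s^2}\,g''$, where $g',g'',z$ are independent standard Gaussian vectors. Conditionally on $g''$, the outputs follow Equation \eqref{eq:model} with another mean and with the noise level $2s$. By Step 1, with probability at least $1-14Me^{-x^2/2}$, every $j$ with $D\le N/4$ has $T\ge3s^2$. Then no pair $(s,j)$ is admissible.

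There are at most $7N^2$ values of $s$. Hence, the events of Steps 1 and 2 hold for all of them with probability at least $1-\delta/2$. On this event, every admissible pair satisfies Equation \eqref{eq:Tlow}.

\emph{Step 3.} On the same event, let $s^2$ be $\sigma^2$ rounded up to a point of $\Grid$, and let $j$ satisfy $\rho_j=\rho$. Then $\beta\le2\sigma$, and Lemma \ref{lm:dil} gives $|v_j|\le2\rho+6K\sigma x$. By Equation \eqref{eq:z},
\[
|D|\le\frac{(\tau|G|+\nu x)|v_j|}{\tau^2}+\frac\sigma a|g\cdot z|\le C\sqrt N\Big(\frac\rho\sigma+Kx\Big)\le\frac N4,
\]
when $c$ is small. Equation \eqref{eq:rice} now gives
\[
T\le\sigma^2+\frac2N\big(|v_j|^2+2\nu x|v_j|+|\Xi|\big)\le\sigma^2+C\Big(\frac{\rho^2}N+\frac{K\sigma^2x}{\sqrt N}\Big)\le2s^2.
\]
Thus, this pair is admissible, and the least admissible $T$ satisfies both bounds. It lies within the range of $\Grid$, and rounding changes it by at most $2\sigma^2/N$.
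\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
By Equation \eqref{eq:E}, the events $E(s,x)$ for the given $\eps$ hold for all $s^2\in\Grid$ with probability at least $1-\delta/2$. We intersect them with the event of Lemma \ref{lm:var}. If $\rho_\Lambda\le c\sigma\sqrt N$, then $\rho\le\rho_\Lambda$ gives $\hat\sigma^2\in\Grid\cap[\sigma^2/2,2\sigma^2]$ and
\[
\frac{\sqrt N\,|\hat\sigma^2-\sigma^2|}{\sigma}\le\frac{C\rho_\Lambda^2}{\sigma\sqrt N}+CK\sigma x.
\]
Lemma \ref{lm:plug}, applied at $s=\hat\sigma$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
By Proposition \ref{pro:lip}, Theorem \ref{thm:unknown} applies to $(F_\lambda)_{\lambda\in\Grid}$ with $M\le7N^2$ and with $\delta/2$ in place of $\delta$. Moreover, $|g|\le2\sqrt N$ with probability at least $1-\delta/2$. Let $\lambda\in[e^{-N},e^N]$ satisfy $\rho(\lambda)\le\sigma\sqrt N$, and let $\lambda'$ be $\lambda$ rounded up to a point of $\Grid$. Proposition \ref{pro:lip} (b) gives
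\begin{equation}\label{eq:round}
\rho(\lambda')\le\rho(\lambda)+\frac KN\big(\sigma|g|+\rho(\lambda)\big)\le\rho(\lambda)+\sigma.
\end{equation}
Hence, $\min_{\lambda\in\Grid}\rho(\lambda)\le\rho_*+\sigma$, and Equation \eqref{eq:main} follows after adjusting $c$ and $C$.
\end{proof}

\subsection{Proof of Convergence Theorem}

\begin{lemma}\label{lm:weak}
Suppose that Conditions (I) and (II) hold. If $(f_n)$ is bounded and $|A_n(f_n-f^0)|=o(\sqrt{N_n})$, then $f_n$ converges weakly* to $f^0$.
\end{lemma}
\begin{proof}
Let $f$ be a weak* cluster point, and let $\alpha>0$. Choose a finite $\alpha$-net of the inputs. For infinitely many $n$, we have $|\langle f_n-f,\xi^*\rangle|\le\alpha$ at every point of the net. For these $n$,
\[
|A_n(f_n-f)|\le\alpha\big(1+2\sup_i\norm{f_i}\big)\sqrt{N_n}.
\]
Since $\alpha$ is arbitrary, $\liminf_n|A_n(f-f^0)|^2/N_n=0$. Condition (I) gives $f=f^0$, and the Banach--Alaoglu theorem gives the convergence.
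\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $R$ bound the norms of the inputs. Replacing each input by a nearest point of an $\alpha$-net with $m$ points gives
\[
\EE\Big\lVert\sum_kz_k\xi_{nk}^*\Big\rVert_*\le\alpha N_n+mR\sqrt{N_n}.
\]
Hence, $\gamma_n\to0$. By Equation \eqref{eq:G1} with $x=2\sqrt{\log N_n}$ and the Borel--Cantelli lemma, almost surely, for all large $n$,
\[
\Big\lVert\sum_kg_{nk}\xi_{nk}^*\Big\rVert_*\le(1+2R)N_n\gamma_n,\qquad|g_n|\le2\sqrt{N_n}.
\]
Likewise, the conclusion of Theorem \ref{thm:unknown} with $\delta=N_n^{-2}$ holds for all large $n$. We work on this event.

Comparing the objective at $\tilde f_n:=f_n^{\mu_n}$ and at $f^0$ gives
\[
\tfrac12\rho_n(\mu_n)^2+\mu_n\Phi(\norm{\tilde f_n})\le\mu_n\Phi(\norm{f^0})+\sigma(1+2R)N_n\gamma_n\big(\norm{\tilde f_n}+\norm{f^0}\big).
\]
We have $N_n\gamma_n/\mu_n\to0$, and $\Phi$ grows at least linearly. Dividing by $\mu_n$ shows that $(\tilde f_n)$ is bounded. Since $\mu_n/N_n\to0$, dividing by $N_n$ then shows that $\rho_n(\mu_n)=o(\sqrt{N_n})$. By Lemma \ref{lm:weak}, $\tilde f_n$ converges weakly* to $f^0$, and so $\liminf_n\norm{\tilde f_n}\ge\norm{f^0}$.

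Since $\mu_n\in\Lambda_n$, Theorem \ref{thm:unknown} gives $\rho_n(\hat\lambda_n)=o(\sqrt{N_n})$. The definition of $\Lambda_n$ gives boundedness. Thus, (i) follows from Lemma \ref{lm:weak}.

For (ii), we may assume that $\rho_n(\lambda_n)\le\sigma\sqrt{N_n}$, because otherwise the inequality is trivial for large $n$. Let $\lambda_n'$ be $\lambda_n$ rounded up to a point of $\Grid_n$. By Proposition \ref{pro:lip} (a), $\lambda_n'\in\Lambda_n$ for large $n$. Equation \eqref{eq:round} gives $\rho_{\Lambda_n}\le\rho_n(\lambda_n)+\sigma$. Since $\rho_{\Lambda_n}=o(\sqrt{N_n})$, Theorem \ref{thm:unknown} gives (ii).
\end{proof}

\subsection{Proofs of Optimality Theorems}

The first construction contains a large block of pure noise. The size of this block is almost deterministic, and we use it to drive the regularization path through many prescribed points.

\begin{proof}[Proof of Theorem \ref{thm:log}]
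Let $m:=\lfloor N^{1/5}\rfloor$, $d:=N-1-m$, and $r:=\sqrt{(\log m)/2}$. We write $\RR^N=\RR\times\RR^m\times\RR^d$ and denote the unit vectors of $\RR^m$ by $e_j$. For $j\in\NN_m$ and $u\in U:=\{\pm d^{-1/2}\}^d$, let
\[
b_j:=1+j/m,\qquad\omega_j:=6+b_j^2/2,\qquad a_{j,u}:=(\sqrt N,\,re_j,\,b_ju).
\]
We take $\B:=\ell_1(\NN_m\times U)$ and $Af:=\sum_{j,u}f_{j,u}a_{j,u}/\omega_j$. The vector
\[
\theta_k:=(\sqrt N,\,re_k,\,0)=(a_{k,u}+a_{k,-u})/2
\]
equals $Af_k^0$ for an element of norm $\omega_k\le8$.

The mutual distances of the $\theta_k$ equal $\sqrt2\,r$. Each law of $y$ has the Kullback--Leibler divergence $r^2/2=(\log m)/4$ from the Gaussian law centered at $(\sqrt N,0,0)$. By Fano's inequality, every decoder of $k$ has an average error probability at least $3/4-\log2/\log m\ge1/2$. This proves (ii), with the radius $r/\sqrt2$.

For (i), fix $k$ and write $g=(g_0,g',g'')$. Let $Z:=\max_{u\in U}g''\cdot u$, attained at $u_*$, and let $\bar Z:=\EE Z=\sqrt{2d/\pi}$. We take $\lambda_k=\lambda:=\bar Z/b_k$. The function $Z$ is $1$-Lipschitz, and $\bar Z/m^2\ge cN^{1/10}$. Hence, for large $N$, the event
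\begin{equation}\label{eq:clock}
2r\max_j|g_j'|+|Z-\bar Z|\le\frac{\bar Z}{4m^2}
\end{equation}
has probability at least $1-N^{-10}$. On this event, we define $p:=(p_0,g',g'')$ by $\sqrt Np_0=\lambda\omega_k-rg_k'-b_kZ$. Then $|p_0|\le C$ and
\[
p\cdot a_{j,u}=\lambda\omega_k+r(g_j'-g_k')+b_j\,g''\cdot u-b_kZ.
\]
For $j\ne k$, Equation \eqref{eq:clock} gives
\[
\lambda(\omega_j-\omega_k)=\bar Z(b_j-b_k)+\frac{\bar Z(b_j-b_k)^2}{2b_k}\ge r(g_j'-g_k')+(b_j-b_k)Z.
\]
Thus, $p\cdot a_{j,u}\le\lambda\omega_j$ for all $(j,u)$, with equality at $(k,u_*)$. Also, $p\cdot a_{j,u}\ge\lambda\omega_k-5\bar Z\ge-\lambda\omega_j$, because $\lambda(\omega_j+\omega_k)\ge6\bar Z$.

These are the optimality conditions of Optimization \eqref{eq:RL} for the outputs $a_{k,u_*}+p$ and the element whose only nonzero entry is $f_{k,u_*}=\omega_k$. Therefore, $F_\lambda(a_{k,u_*}+p)=a_{k,u_*}$. Now $y-a_{k,u_*}-p=(g_0-p_0,0,-b_ku_*)$, and $F_\lambda$ is $1$-Lipschitz. It follows that
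\[
\rho(\lambda)\le|g_0-p_0|+2b_k\le|g_0|+C.
\]
Outside the event, $F_\lambda(0)=0$ gives $\rho(\lambda)\le2|\theta_k|+|g|$, whose fourth moment is at most $CN^2$. The Cauchy--Schwarz inequality completes the proof of (i).
\end{proof}

The second construction uses a rank-one signal just below the level at which it creates an outlying eigenvalue. We need two known facts. Let $W$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussian variables with variances $(1+\delta_{ij})/d$. Let
\[
m_{\rm sc}(\zeta):=\frac{-\zeta+\sqrt{\zeta^2-4}}2
\]
be the Stieltjes transform of the semicircle law. Fix $c_0>0$ and a unit vector $u$, and put $h:=c_0d^{-1/2}$. If $d$ is large in terms of $c_0$, then the following hold with probability at least $1-d^{-10}$.
\begin{itemize}
\item[(W1)] The spectrum of $W$ lies in $[-2-h/2,2+h/2]$. At most $Cdh^{3/2}$ eigenvalues have modulus greater than $2-4h$, where $C$ does not depend on $c_0$.
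\item[(W2)] The function $S_0(\zeta):=u^T(W-\zeta)^{-1}u$ satisfies $|S_0(\zeta)-m_{\rm sc}(\zeta)|\le d^{-1/3}$ at the four points $\zeta=2+ih,\ 2+2ih,\ 2+h,\ -2+ih$.
\end{itemize}
Fact (W1) follows from eigenvalue rigidity \cite{EYY}, which locates the edges within $d^{-2/3+o(1)}$ and the eigenvalue counts within $d^{o(1)}$. Fact (W2) follows from the isotropic semicircle law \cite[Theorems 2.2 and 2.3]{KnowlesYin}, whose error at these points is $d^{-3/8+o(1)}$.

\begin{proof}[Proof of Theorem \ref{thm:trace}]
We identify $\RR^N$ with the symmetric matrices. Then $g=\alpha W$, where $\alpha:=\sqrt{d/2}$. Let $b:=1-\sqrt h$ and $\theta_u:=\alpha b\,uu^T$. If $\theta=\theta_u$, then $y=\alpha H$ with $H:=W+b\,uu^T$.

\emph{Step 1: the gain of the oracle.} The map $F_\lambda$ soft-thresholds the eigenvalues. For $\lambda:=\alpha(2-4h)$, we have $F_\lambda(y)=\alpha\varphi(H)$, where $\varphi(r):=\operatorname{sign}(r)(|r|-2+4h)_+$. Let $\pi$ be the spectral measure of $H$ at $u$. Then
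\begin{equation}\label{eq:gain}
|\theta_u|^2-\rho(\lambda)^2=\alpha^2\Big(2b\int\varphi\,d\pi-\operatorname{tr}\varphi(H)^2\Big).
\end{equation}
Assume (W1) and (W2). By the Sherman--Morrison formula, the Stieltjes transform of $\pi$ is $S=S_0/(1+bS_0)$. We have $m_{\rm sc}(2+\omega)=-1+\sqrt\omega+O(|\omega|)$ and $d^{-1/3}=o(\sqrt h)$. Thus,
\begin{equation}\label{eq:den}
1+bS_0(2+\omega)=\sqrt h+\sqrt\omega+o(\sqrt h),\quad\text{for }\omega\in\{ih,2ih,h\}.
\end{equation}
Consequently,
\[
\sqrt h\operatorname{Im}S(2+ih)=\frac{\sqrt2-1}2+o(1),\qquad\sqrt h\operatorname{Im}S(2+2ih)=\frac15+o(1).
\]
Consider
\[
\psi(r):=\frac{h^2}{(r-2)^2+h^2}-\frac32\cdot\frac{h^2}{(r-2)^2+4h^2}.
\]
This function is at most $1$, and it is nonpositive when $|r-2|\ge3h$. Therefore,
\[
\pi\big([2-3h,\infty)\big)\ge\int\psi\,d\pi=h\operatorname{Im}S(2+ih)-\frac{3h}4\operatorname{Im}S(2+2ih)\ge\frac{\sqrt h}{20}.
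\]

The function $S_0$ increases on $[2+h,\infty)$, so $1+bS_0>0$ there by Equation \eqref{eq:den}. Hence, $H$ has no eigenvalue there. Since $H-W$ is positive semidefinite, the spectrum of $H$ lies in $[-2-h,2+h]$, where $|\varphi|\le5h$. At the other edge, $S_0(-2+ih)=1+o(1)$, and so
\[
\pi\big([-2-h,-2+4h]\big)\le17h\operatorname{Im}S(-2+ih)\le Ch.
\]
As $\varphi\ge h$ on $[2-3h,\infty)$, we obtain $\int\varphi\,d\pi\ge h^{3/2}/20-Ch^2$. By (W1) and eigenvalue interlacing,
\[
\operatorname{tr}\varphi(H)^2\le Cdh^{7/2}=Cc_0^2h^{3/2}.
\]
We now fix a small absolute $c_0$. For large $d$, the right side of Equation \eqref{eq:gain} is then at least $\alpha^2h^{3/2}/20$. The exceptional event is negligible by the Cauchy--Schwarz inequality, because $\rho(\lambda)\le2|\theta_u|+|g|$. Thus, for an absolute $c_1>0$ and every unit vector $u$,
\begin{equation}\label{eq:oraclegain}
\inf_{\lambda>0}\EE\rho(\lambda)^2\le|\theta_u|^2-2c_1d^{1/4},\quad\text{when }\theta=\theta_u.
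\end{equation}

\emph{Step 2: the gain of an estimator.} Let
\[
Q:=\sup_\theta\Big\{\EE|\tilde\theta-\theta|^2-\big(1+2c_1d^{-3/4}\big)\inf_{\lambda>0}\EE\rho(\lambda)^2\Big\},
\]
which we may assume to be finite. We write $\EE_0$ for the expectation under $\theta=0$. There the infimum is $0$, so $\EE_0|\tilde\theta|^2\le Q$.

Let $u,u'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and let
\[
V(y):=\EE_u\big[\theta_u\exp\big(\theta_u\cdot y-|\theta_u|^2/2\big)\big].
\]
We have $\theta_u\cdot\theta_{u'}=b^2X^2/2$, where $X:=\sqrt d\,u\cdot u'$ is a normalized sum of independent signs. The even moments of $X$ are at most those of a standard Gaussian variable. Expanding the exponential gives
\[
\EE_0|V|^2=\EE\big[(\theta_u\cdot\theta_{u'})e^{\theta_u\cdot\theta_{u'}}\big]\le\tfrac12(1-b^2)^{-3/2}\le Cd^{3/8}.
\]
When $u$ is random and $y=\theta_u+g$, a change of measure gives
\[
\EE[\theta_u\cdot\tilde\theta]=\EE_0[V\cdot\tilde\theta]\le Cd^{3/16}\sqrt Q.
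\]
The average of $\EE|\tilde\theta-\theta_u|^2$ over $u$ is therefore at least $|\theta_u|^2-Cd^{3/16}\sqrt Q$. By Equation \eqref{eq:oraclegain} and $|\theta_u|^2\le d/2$,
\[
Q\ge c_1d^{1/4}-Cd^{3/16}\sqrt Q.
\]
Hence, $Q\ge cd^{1/8}$. Since $d^2/2\le N\le d^2$, the proof is complete.
\end{proof}

\section{Examples of Adaptive Regularized Learning}

We first return to a problem from \cite{Ye}, now with noise that does not vanish.

\begin{example}
Let $\B$ be the $1$-norm RKBS of the Gaussian kernel on $[0,1]$, and let the inputs be the evaluations at points $x_{nk}\in((k-1)/n,k/n)$. The elements of $\B$ are Lipschitz functions, and the point evaluations form a relatively compact subset of $\B_*$ \cite[Example 6.1]{Ye}. Thus, Condition (II) holds, and Condition (I) follows from Riemann sums. By Theorem \ref{thm:conv}, the selected solutions converge weakly* to $f^0$ almost surely. They are bounded, so they converge uniformly on $[0,1]$. The rule uses neither $\sigma$ nor $\norm{f^0}$.
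\end{example}

\begin{example}
Theorems \ref{thm:known} and \ref{thm:unknown} also select the model. The family may contain the regularization paths of $J$ different Banach spaces, or of $J$ composite norms. This only replaces $\log N$ by $\log(NJ)$. It may also contain black-box maps, such as neural networks trained on other data, provided that they are $K$-Lipschitz. The rule only evaluates these maps and needs none of their derivatives.
\end{example}

The next example shows that the classical criterion cannot replace Rule \eqref{eq:rule}.

\begin{example}\label{ex:sure}
Let $\B=\ell_\infty^N$, let $A$ be the identity, and take the square loss, $\Phi(r)=r$, $\theta=0$, and $\sigma=1$. The path consists of the vectors obtained by clipping $y$ to $[-u,u]$. The oracle error is $0$, so our rule has squared error $O(\log N)$ in probability.

Stein's criterion is $|y-F_\lambda(y)|^2+2\operatorname{div}F_\lambda(y)-N$. Let $n(u):=\#\{k:|y_k|<u\}$. The value of the criterion at $u>0$ exceeds its value at $u=0$ by
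\[
2+2n(u)-2u\sum_k|y_k|+Nu^2-\sum_k(u-|y_k|)_+^2.
\]
Put $u=vN^{-1/3}$ and divide by $N^{1/3}$. Uniformly in $v\in[0,1]$, the result is $2N^{-1/3}\big(n(u)-\EE n(u)\big)+v^2+o_{\PP}(1)$. By the functional central limit theorem for local empirical processes, this converges in law to $2(2/\pi)^{1/4}B(v)+v^2$, where $B$ is a Brownian motion. The limit is continuous, vanishes at $0$, and has a negative minimum almost surely. Hence, for large $N$, the criterion selects $u\ge cN^{-1/3}$ with probability at least $3/4$. Its squared error is therefore at least $cN^{1/3}$ with probability at least $1/2$.
\end{example}

Finally, some assumption on the law of the noise is necessary.

\begin{example}\label{ex:law}
We keep the space of Example \ref{ex:sure} and fix a small $p>0$. Let the noise have independent entries equal to $0$ with probability $1-p$, and to $\pm1/p$ with probability $p/2$ each. If $\theta\in\{\pm1\}^N$, then clipping at $u=1$ has the error $(1+o_{\PP}(1))\sqrt{2pN}$. If $\theta$ is uniform on $\{\pm1\}^N$, then $y$ also has the law of pure noise with bounded, symmetric, independent and identically distributed entries. For pure noise, the oracle error is $0$. Every estimator errs by at least $\sqrt N/2$ with probability at least $1/2$ in one of the two situations. Since $p$ is arbitrary, no oracle inequality with a constant factor and a remainder $o(\sqrt N)$ holds for all such laws.
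\end{example}

\section{Final Remark}

Under Gaussian noise, the selection of a regularization parameter needs no information about the geometry of the Banach space or about the inputs. It only needs the Lipschitz dependence of the fitted vector on the outputs, which convexity provides under Condition (L). For a fixed accuracy $\eps$, the worst-case additive cost in squared error has the order $\sigma^2\log N$, whereas it has the order $\sigma^2$ in a Hilbert space.

Several questions remain open. The absolute loss and the hinge loss do not satisfy Condition (L), and we prove nothing for them. The oracle inequalities concern the error at the observed inputs; at other functionals, Theorem \ref{thm:conv} gives convergence without a rate. Example \ref{ex:law} does not exclude a result for a known non-Gaussian law. Finally, Equation \eqref{eq:exp} and Theorem \ref{thm:trace} place the growth of the squared remainder between $\eps^{-1/6}$ and $\eps^{-2}$, up to logarithms, and we have not determined the exact exponent.

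\begin{thebibliography}{99}

\bibitem{BGH} Y. Baraud, C. Giraud, S. Huet: Estimator selection in the Gaussian setting. Ann. Inst. Henri Poincar\'e Probab. Stat. 50, 1092--1119 (2014)

\bibitem{Bellec} P. C. Bellec: Optimal bounds for aggregation of affine estimators. Ann. Statist. 46, 30--59 (2018)

\bibitem{BellecYang} P. C. Bellec, D. Yang: The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. Proc. 37th International Conference on Machine Learning, PMLR 119 (2020)

\bibitem{BellecZhang} P. C. Bellec, C.-H. Zhang: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 1864--1903 (2021)

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart: Concentration Inequalities. Oxford University Press (2013)

\bibitem{DalalyanSalmon} A. S. Dalalyan, J. Salmon: Sharp oracle inequalities for aggregation of affine estimators. Ann. Statist. 40, 2327--2355 (2012)

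\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau, J. Yin: Rigidity of eigenvalues of generalized Wigner matrices. Adv. Math. 229, 1435--1515 (2012)

\bibitem{Kneip} A. Kneip: Ordered linear smoothers. Ann. Statist. 22, 835--866 (1994)

\bibitem{KnowlesYin} A. Knowles, J. Yin: The isotropic semicircle law and deformation of Wigner matrices. Comm. Pure Appl. Math. 66, 1663--1749 (2013)

\bibitem{Li} K.-C. Li: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. 14, 1101--1112 (1986)

\bibitem{Nemirovski} A. Nemirovski: Topics in non-parametric statistics. In: Lectures on Probability Theory and Statistics, Lecture Notes in Math. 1738. Springer (2000)

\bibitem{OLT} N. L. Oliveira, J. Lei, R. J. Tibshirani: Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. Electron. J. Stat. 18 (2024)

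\bibitem{OymakHassibi} S. Oymak, B. Hassibi: Sharp MSE bounds for proximal denoising. Found. Comput. Math. 16, 965--1029 (2016)

\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra: Optimality and sub-optimality of PCA I: Spiked random matrix models. Ann. Statist. 46, 2416--2451 (2018)

\bibitem{Rice} J. Rice: Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215--1230 (1984)

\bibitem{XuYe} Y. Xu, Q. Ye: Generalized Mercer kernels and reproducing kernel Banach spaces. Mem. Amer. Math. Soc. 258 (2019)

\bibitem{Ye} Q. Ye: Analysis of regularized learning in Banach spaces for linear-functional data. J. Oper. Res. Soc. China (2025), doi:10.1007/s40305-025-00596-x; corrected version, arXiv:2109.03159

\end{thebibliography}

\end{document}
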